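# Stability of uniquely well-posed problems with lexicographic equilibrium constraints on compact spaces: a classification and an independence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study lexicographic quasiequilibrium problems, and optimization and equilibrium problems constrained by them. The spaces are compact, the objectives are continuous, and the constraint maps satisfy the usual semicontinuity assumptions. Suppose that such a problem depends on a parameter and is uniquely well-posed at each value of it. For every number of criteria, we determine exactly which functions of the parameter occur as coordinates of the solution. With two criteria, these are the functions of Baire class 2 for the quasiequilibrium problem, the functions of Baire class 3 for the optimization problem, and all $\Delta^1_2$-measurable functions for the bilevel equilibrium problem. For parameters in a cube, the last class is attained with a smooth convex lower level and one fixed affine monotone upper level. It follows that ZFC, if consistent, does not decide whether unique well-posedness of the bilevel equilibrium problem implies continuity of its solution relative to a residual set of parameters, or relative to sets of almost full measure. We also obtain the classification when both levels are ordered by an arbitrary convex $G_\delta$ cone $C\subsetneq\mathbb R^n$.

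**Keywords:** lexicographic equilibrium constraints; bilevel problems; well-posedness; stability; Baire classes; coanalytic sets

## 1 Introduction

The equilibrium problem of Blum and Oettli [1] gives a common form to minimization problems, variational inequalities and noncooperative games. Once a solution exists, two further questions arise. One is whether approximate solutions converge to it, which is well-posedness in the sense of Tikhonov [2]. The other is whether it depends continuously on the data, which is stability in the sense of Hadamard.

The relation between these properties is a central theme of the theory; see [3]. For a scalar problem with continuous data on a compact space, unique well-posedness implies stability, because the solution map has a closed graph. In more general settings one expects at least a generic form of stability, on the model of Fort's theorem [4].

Well-posedness of problems constrained by the solutions of another problem was studied by Lignola and Morgan [5] and by Anh *et al.* [6]. A separate line of work treats criteria ranked by priority, where the ordering cone is not closed. Bianchi *et al.* [7] proved existence results for lexicographic equilibrium problems, and Anh *et al.* [8] gave sufficient conditions for their well-posedness. Wangkeeree *et al.* [9] joined the two lines. Starting from the lexicographic quasiequilibrium problem (LQEP), they formulated the optimization problem (OPLEC) and the lexicographic equilibrium problem (LVQEPLEC) whose constraints are given by (LQEP). Their sufficient conditions require the set of ties in the first criterion to vary lower semicontinuously. They motivate well-posedness by its links with stability and approximation, but what well-posedness alone implies for these problems was not determined.

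This paper answers that question for continuous data on compact spaces, under the assumptions of Section 2. Let the data depend on a parameter $p$, and let the problem be uniquely well-posed at each fixed $p$. The table lists exactly the functions of $p$ that occur as coordinates of the solution (Theorems 3.4 and 4.1). Here $m$ and $n$ are the numbers of criteria at the lower and upper levels.

| Problem | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| (LQEP) | $\mathcal B_0$ | $\mathcal B_2$ | $\mathcal B$ |
| (OPLEC) | $\mathcal B_1$ | $\mathcal B_3$ | $\mathcal D$ |
| (LVQEPLEC), $n=1$ | $\mathcal B_1$ | $\mathcal B$ | $\mathcal D$ |
| (LVQEPLEC), $n=2$ | $\mathcal B_3$ | $\mathcal P$ | $\mathcal P$ |
| (LVQEPLEC), $n\ge3$ | $\mathcal B$ | $\mathcal P$ | $\mathcal P$ |

The class $\mathcal B_k$ consists of the $k$-fold pointwise limits of continuous functions, and $\mathcal B$ of the Borel functions. The class $\mathcal D$ is larger than $\mathcal B$, but its members are still Lebesgue measurable. The class $\mathcal P$ consists of all $\Delta^1_2$-measurable functions.

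The entry $\mathcal P$ appears precisely when both levels are lexicographic, which is the case introduced in [9]. For this entry, with $p$ in a cube, we show that smoothness, convexity and monotonicity do not reduce the class. As a result, two very weak forms of the principle that well-posedness implies stability are independent of the axioms ZFC of set theory (Corollary 3.5). In the same case, no Borel, analytic or coanalytic condition on the data characterizes well-posedness (Theorem 3.6). Finally, among convex $G_\delta$ ordering cones, unique well-posedness guarantees generic continuity of the bilevel solution exactly for the closed ones (Theorem 5.1).

The closest earlier result known to us is due to Bolte *et al.* [10]. They represent lower semicontinuous functions with closed domain as value functions of smooth bilevel programs, and they remark that some bilevel problems lead to non-Borel constraint sets. They do not consider well-posed families or lexicographic orders. Loss of Borel measurability under minimization is classical [11]. Hanson [12] describes inf-sup formulas over unbounded real and integer variables whose measurability is independent of ZFC. That nested decisions encode alternating quantifiers goes back, for linear data, to Jeroslow [13]; see also [14]. All the set theory used below is classical, as are the devices of coding a function by indicators of sets and of selecting least witnesses.

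Section 2 contains the problems and the tools. Section 3 treats (LVQEPLEC), Section 4 treats (OPLEC) and (LQEP), and Section 5 treats general ordering cones.

## 2 Preliminaries

The lexicographic cone $C_l$ consists of the origin and the vectors whose first nonzero coordinate is positive. We write $\xi\ge_l0$ for $\xi\in C_l$, and $e=(0,\dots,0,1)$ in every dimension. Let $\mathbb N=\{1,2,\dots\}$. The section of a set $A$ over $p$ is denoted by $A_p$.

Let $P$, $X$ and $\Lambda$ be nonempty compact metric spaces, and let $Y=X\times\Lambda$. We always assume the following.

- The maps $K_1,K_2:X\times\Lambda\times P\to2^X$ have closed graphs, and $K_2$ is lower semicontinuous (lsc).
- The functions $f:X\times X\times\Lambda\times P\to\mathbb R^m$, $F:Y\times Y\times P\to\mathbb R^n$ and $g:Y\times P\to\mathbb R$ are continuous.

For $p\in P$ and $\varepsilon\ge0$, put
$$G_p(\varepsilon)=\{(x,\lambda)\in Y\mid x\in K_1(x,\lambda,p),\ f(x,y,\lambda,p)+\varepsilon e\ge_l0,\ \forall y\in K_2(x,\lambda,p)\}.$$
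Thus $G_p:=G_p(0)$ is the graph of the lower-level solution map. For each $p$ we consider the problems of [9]:

(LVQEPLEC) find $\mathbf x\in G_p$ such that $F(\mathbf x,\mathbf y,p)\ge_l0$ for all $\mathbf y\in G_p$;

(OPLEC) minimize $g(\cdot,p)$ over $G_p$;

(LQEP) find a point of $G_p$, where $\Lambda$ is a single point.

We regard (OPLEC) as the case $n=1$, $F(\mathbf x,\mathbf y,p)=g(\mathbf y,p)-g(\mathbf x,p)$, and (LQEP) as a case with $F=0$. In all three problems the approximate solution sets are then
$$\Gamma_p(\varepsilon)=\{\mathbf x\in G_p(\varepsilon)\mid F(\mathbf x,\mathbf y,p)+\varepsilon e\ge_l0,\ \forall\mathbf y\in G_p\},$$
and the solution set is $\mathbf S_p=\Gamma_p(0)$. These sets increase with $\varepsilon$. We write $G$, $G(\varepsilon)$, $\Gamma(\varepsilon)$ and $\mathbf S$ for the corresponding subsets of $P\times Y$.

**Definition 2.1** A sequence $\{\mathbf x_j\}$ is *approximating* at $p$ if $\mathbf x_j\in\Gamma_p(\varepsilon_j)$ for some positive $\varepsilon_j\to0$. The problem is *well-posed* at $p$ if $\mathbf S_p\ne\emptyset$ and every approximating sequence has a subsequence converging to a point of $\mathbf S_p$. It is *uniquely well-posed* at $p$ if, moreover, $\mathbf S_p$ is a singleton.

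Since $\Lambda$ is compact, this is the notion of [9], required at every $\bar\lambda\in\Lambda$. The parameter $p$ stays fixed along an approximating sequence. Unique well-posedness at $p$ is equivalent to $\mathbf S_p\neq\emptyset$ together with $\operatorname{diam}\Gamma_p(\varepsilon)\to0$ as $\varepsilon\downarrow0$.

**Definition 2.2** A family is *uniquely well-posed* if it is so at every $p\in P$. We then write $\mathbf S_p=\{\sigma(p)\}$. Fix $P$, a type of problem and the numbers of criteria. The corresponding *stability class* is the set of all functions $\pi\circ\sigma$, where $\sigma$ is the solution map of a uniquely well-posed family of that type and $\pi:Y\to[0,1]$ is continuous.

Placing a zero criterion in front of $f$ or $F$ changes none of the sets above. Hence the stability classes increase with $m$ and $n$.

We follow [15] for descriptive set theory. The class $\Sigma^0_1$ consists of the open sets, $\Pi^0_k$ of the complements of $\Sigma^0_k$ sets, and $\Sigma^0_{k+1}$ of the countable unions of $\Pi^0_k$ sets. *Analytic* sets are projections of Borel sets, and *coanalytic* sets are their complements. Projections of coanalytic sets form $\Sigma^1_2$, their complements form $\Pi^1_2$, and $\Delta^1_2=\Sigma^1_2\cap\Pi^1_2$. The last five classes are closed under countable unions, countable intersections and Borel preimages.

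A map is measurable with respect to a class if the preimages of open sets belong to that class. Among the functions $P\to[0,1]$, we denote

- by $\mathcal B_k$ the $\Sigma^0_{k+1}$-measurable ones, that is, those of Baire class at most $k$;
- by $\mathcal B$ the Borel ones;
- by $\mathcal D$ those for which preimages of open sets are countable unions of differences of analytic sets;
- by $\mathcal P$ the $\Delta^1_2$-measurable ones.

For $P=[0,1]$ these classes increase strictly in the order listed.

**Lemma 2.3** [15] *Let $Q,Q'$ be Polish spaces and $I$ a nondegenerate compact interval.*

(i) *Every analytic set $A\subseteq Q$ is the projection of a closed subset of $Q\times\mathbb N^{\mathbb N}$, and hence of a $G_\delta$ subset of $Q\times I$. If $A$ is Borel, the projection can be made injective on this subset. Every $\Sigma^1_2$ subset of $Q$ is the projection of a coanalytic subset of $Q\times I$.*

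(ii) (Souslin) *A set that is both analytic and coanalytic is Borel. A map $Q\to Q'$ with Borel graph is Borel.*

(iii) (Kondô) *Every coanalytic subset of $Q\times Q'$ contains a coanalytic set with the same projection to $Q$ and at most one point in each section.*

(iv) (Arsenin-Kunugui) *A Borel subset of $Q\times Q'$ with $\sigma$-compact sections has a Borel projection to $Q$.*

(v) *Let $\mathcal A$ be the $\sigma$-algebra of Lebesgue measurable subsets of $[0,1]$, or of subsets with the Baire property. Then $\mathcal A$ is closed under the Souslin operation. In particular, it contains the preimage of every analytic set under an $\mathcal A$-measurable map $[0,1]\to Q$.*

Every $G_\delta$ set is the zero set of an upper semicontinuous (usc) function with values in $[0,1]$. Indeed, write its complement as a union of closed sets $D_j$, and take $\sum_j2^{-j}\mathbf 1_{D_j}$.

The next two lemmas provide upper bounds for stability classes.

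**Lemma 2.4**

(i) *The set $G(\varepsilon)$ is $G_\delta$, and it is closed if $m=1$. The set $\Gamma(\varepsilon)$ is coanalytic. If $\mathbf S_p=\{\sigma(p)\}$ for all $p$, then $\sigma$ is $\Delta^1_2$-measurable.*

(ii) *If $m=2$, there are $\sigma$-compact sets $G^\circ(\varepsilon)$, $\varepsilon>0$, such that $G(\varepsilon')\subseteq G^\circ(\varepsilon)\subseteq G(\varepsilon)$ whenever $0\le\varepsilon'<\varepsilon$.*

(iii) *Consider* (LQEP) *with $m\le2$, and let $U\subseteq Y$ be open. There is a set $O\subseteq P$, open if $m=1$ and $\Sigma^0_3$ if $m=2$, with the following property. If the problem is uniquely well-posed at $p$, then its solution lies in $U$ if and only if $p\in O$.*

*Proof* (i) The complement of $C_l$ is $F_\sigma$. Therefore
$$\{(p,x,\lambda,y)\mid y\in K_2(x,\lambda,p),\ f(x,y,\lambda,p)+\varepsilon e\notin C_l\}$$
is $\sigma$-compact, and so is its projection to $P\times Y$. Removing this projection from the closed set $\{x\in K_1(x,\lambda,p)\}$ leaves $G(\varepsilon)$. If $m=1$, the cone is closed, and the lower semicontinuity of $K_2$ makes the projection open.

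The set $\Gamma(\varepsilon)$ is $G(\varepsilon)$ minus the projection of the Borel set
$$\{(p,\mathbf x,\mathbf y)\mid\mathbf y\in G_p,\ F(\mathbf x,\mathbf y,p)+\varepsilon e\notin C_l\},\tag{2.1}$$
so it is coanalytic. For open $U$, the set $\sigma^{-1}(U)$ and its complement are the projections of the coanalytic sets $\mathbf S\cap(P\times U)$ and $\mathbf S\setminus(P\times U)$.

(ii) Take the closed set on which $x\in K_1(x,\lambda,p)$ and $f_1(x,\cdot,\lambda,p)\ge0$ on $K_2(x,\lambda,p)$. Remove the compact set on which some $y\in K_2(x,\lambda,p)$ satisfies $f_1=0$ and $f_2\le-\varepsilon$. The remainder is the required $G^\circ(\varepsilon)$.

(iii) For $m=1$, take $O=\{p\mid G_p\subseteq U\}$. For $m=2$, take $O=\bigcup_j\{p\mid G^\circ_p(1/j)\subseteq U\}$. Each member of this union has a $\sigma$-compact complement. The equivalence holds because the sets $G_p^\circ(1/j)$ contain the solution and their diameters tend to zero. □

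**Lemma 2.5** *Let $N\subseteq Y\times Y\times P$ be open, and let $J_p\subseteq Y$ be compact for each $p$. Suppose that $\sigma(p)$ is the unique $\mathbf x\in J_p$ such that $(\mathbf x,\mathbf y,p)\notin N$ for all $\mathbf y\in G_p$. Then, for open $U$, the set $\sigma^{-1}(U)$ is a countable union of finite intersections of open sets and sets of the forms*
$$\{p\mid G_p\cap V\ne\emptyset\},\qquad\{p\mid J_p\subseteq V\},\qquad V\subseteq Y\text{ open}.$$

*Proof* Fix countable bases of $Y$ and $P$. We claim that $\sigma(p)\in U$ if and only if there are finitely many basic sets $V_i\times V_i'\times O_i\subseteq N$ with
$$p\in O_i,\qquad G_p\cap V'_i\ne\emptyset,\qquad J_p\subseteq U\cup\bigcup_iV_i.$$
If such sets exist, then $\sigma(p)$ lies in no $V_i$, so it lies in $U$. Conversely, let $\sigma(p)\in U$. For each $\mathbf x\in J_p\setminus U$ there is $\mathbf y\in G_p$ with $(\mathbf x,\mathbf y,p)\in N$. Choose a basic neighborhood of this triple inside $N$, and use the compactness of $J_p\setminus U$. □

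We turn to the tools for lower bounds. A map $\sigma$ on $P$ *detects* a set $A$ if $\sigma(p_j)\to\sigma(p)$ implies $\mathbf 1_A(p_j)\to\mathbf 1_A(p)$. A function $h$ is *governed* by sets $A_1,A_2,\dots$ if $h(p_j)\to h(p)$ whenever $\mathbf 1_{A_i}(p_j)\to\mathbf 1_{A_i}(p)$ for every $i$. Decomposing the preimages of rational intervals shows that every function in $\mathcal B_k$ ($k\ge1$), $\mathcal B$ or $\mathcal D$ is governed by a sequence of $\Pi^0_k$ sets, Borel sets or analytic sets, respectively.

**Lemma 2.6** *Suppose that a uniquely well-posed family with one-point $\Lambda$ has a solution map that detects $A_1,A_2,\dots$. Then every $h:P\to[0,1]$ governed by these sets belongs to the stability class of the same type of problem.*

*Proof* Let $R_0$ be the closure of $\{(\sigma(p),h(p))\mid p\in P\}$ in $X\times[0,1]$, and let $X_0$ be its projection to $X$. Let $R$ be the set of pairs $(x,v)$ such that $(x_0,v)\in R_0$ for some point $x_0\in X_0$ nearest to $x$. Then $R$ is closed and projects onto $X$. Its section over $\sigma(p)$ is $\{h(p)\}$, because $\sigma(p_j)\to\sigma(p)$ implies $h(p_j)\to h(p)$.

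Replace $X$, $K_1$ and $K_2$ by $X\times[0,1]$, $(K_1\times[0,1])\cap R$ and $K_2\times[0,1]$. Let $f$, $F$ and $g$ ignore the new coordinate. The new lower-level solution set projects onto $G_p$, so the new approximate solution sets are $(\Gamma_p(\varepsilon)\times[0,1])\cap R$. Since $R$ is compact, every approximating sequence converges to the solution $(\sigma(p),h(p))$. □

**Definition 2.7** A *scheme* over $P$ consists of a compact metric space $T$, a closed set $E\subseteq P\times T$, a usc function $u:P\times T\to[0,1]$ and a continuous function $g:T\to[0,1]$. Put
$$L_p(\varepsilon)=\{\tau\in E_p\mid u(p,\tau)\le\varepsilon\}.$$
The scheme is *well-posed* if, for every $p$, the function $g$ has a minimizer $\tau(p)$ on $L_p(0)$, and every sequence $\tau_j\in E_p$ with
$$u(p,\tau_j)\to0,\qquad\limsup_jg(\tau_j)\le g(\tau(p))$$
converges to $\tau(p)$. It is *weakly well-posed* if this convergence is required only for sequences in $L_p(0)$.

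A scheme is turned into a family of problems as follows. Let $\delta(p,\tau,s)$ be the distance from $(p,\tau,s)\in P\times T\times[0,1]$ to the closed set $\{s\le u(p,\tau)\}$. Take a one-point $\Lambda$, and put
$$X=T\times[0,1],\quad K_1=E_p\times\{0\},\quad K_2=X,\quad f\big((\tau,s),(\tau',s'),p\big)=\big(\delta(p,\tau,s'),-s'\big).\tag{2.2}$$
Then $G_p(\varepsilon)=L_p(\varepsilon)\times\{0\}$. If a zero third criterion is appended to $f$, then $G_p(\varepsilon)=L_p(0)\times\{0\}$.

Thus a well-posed scheme gives a uniquely well-posed family of (OPLEC) with $m=2$, and a weakly well-posed scheme gives one with $m=3$. If $u=0$, we may take $m=1$ and $f=0$. If $g=0$, the family is of type (LQEP).

**Lemma 2.8** *Let $A_1,A_2,\ldots\subseteq P$. There is a scheme whose solution map $p\mapsto\tau(p)$ detects every $A_i$ and which is*

(i) *well-posed with $u=0$, if the $A_i$ are closed;*

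(ii) *well-posed with $g=0$, if the $A_i$ are $G_\delta$;*

(iii) *well-posed, if the $A_i$ are $\Pi^0_3$;*

(iv) *weakly well-posed with $g=0$, if the $A_i$ are Borel;*

(v) *weakly well-posed, if the $A_i$ are analytic.*

*Proof* *Step* I: It suffices to treat one set. Given schemes $(T_i,E_i,u_i,g_i)$ for the individual sets, take $T=\prod_iT_i$, $E_p=\prod_i(E_i)_p$, $u=\sum_i2^{-i}u_i$ and $g=\sum_i2^{-i}g_i$. The point $\tau(p)=(\tau_i(p))_i$ is a minimizer.

Let $\tau^j$ be a sequence as in Definition 2.7. For each $i$, the numbers $u_i(p,\tau^j_i)$ tend to zero, and they vanish in the weak case. Moreover,
$$\liminf_jg_i(\tau^j_i)\ge g_i(\tau_i(p)).$$
Otherwise a subsequence would converge to $\tau_i(p)$ while its values stayed below $g_i(\tau_i(p))$ by a fixed amount, contrary to continuity. Since $\limsup_jg(\tau^j)\le g(\tau(p))$, Fatou's lemma now gives $\limsup_jg_i(\tau^j_i)\le g_i(\tau_i(p))$ for each $i$. Hence $\tau^j\to\tau(p)$.

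*Step* II: We associate a triple $(T,E,u)$ with every $\Pi^0_3$ set $A$. Write $A=\bigcap_r\bigcup_kD_{r,k}$ with closed sets $D_{r,k}$, and put
$$\nu_r(p)=\min\{k\mid p\in D_{r,k}\}\in\mathbb N\cup\{\infty\}.$$
These functions are lsc. Let $T=(\mathbb N\cup\{\infty\})^{\mathbb N}$, and let $E$ be the closed set on which $\tau_r\ge\nu_r(p)$ for all $r$. The sets $O_r=\{(p,\tau)\mid\tau_r<\infty,\ \tau_r\le\nu_r(p)\}$ are open, so $u=\sum_r2^{-r}(1-\mathbf 1_{O_r})$ is usc.

If $\tau\in L_p(\varepsilon)$ and $2^{-r}>\varepsilon$, then $\tau_r=\nu_r(p)<\infty$. Therefore, for $p\in A$, the sets $L_p(\varepsilon)$ shrink to the point $(\nu_r(p))_r\in L_p(0)$. For $p\notin A$, they are empty for small $\varepsilon>0$.

*Step* III: We construct the five schemes for one set $A$. In each case, $\tau(A)$ and $\tau(P\setminus A)$ lie in disjoint closed sets, so $A$ is detected.

For (i), take $T=\{0,1\}$, $E=(A\times\{0\})\cup(P\times\{1\})$ and $g(\tau)=\tau$.

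For (ii), both $A$ and $P\setminus A$ are $\Pi^0_3$. Take the disjoint union of their triples.

For (iii), take the triple of $A$ with $g=0$. Add an isolated point that belongs to every $E_p$ and has $u=0$ and $g=1$.

For (iv), Lemma 2.3(i) gives $G_\delta$ subsets of $P\times[0,1/3]$ and $P\times[2/3,1]$ that project injectively onto $A$ and $P\setminus A$. Take $T=[0,1]$ and $E=P\times T$, and let the zero set of $u$ be their union. Then every $L_p(0)$ is a singleton.

For (v), let $A$ be the projection of a closed set $H\subseteq P\times\mathbb N^{\mathbb N}$. Let $\kappa(a)\in[0,1/2]$ be the number whose ternary digits are $a_1$ ones, a zero, $a_2$ ones, a zero, and so on. Then $\kappa$ is a homeomorphism onto a $G_\delta$ set, and it is increasing for the lexicographic order. Take $T=[0,1]$, $E=P\times T$ and $g(\tau)=\tau$, and let the zero set of $u$ be
$$\{(p,\kappa(a))\mid(p,a)\in H\}\cup(P\times\{1\}).$$
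A nonempty closed subset of $\mathbb N^{\mathbb N}$ has a lexicographically least element. So $L_p(0)$ has a least point $\tau(p)$, and minimizing sequences converge to it. We have $\tau(p)\le1/2$ for $p\in A$, and $\tau(p)=1$ otherwise. □

## 3 Equilibrium problems with lexicographic equilibrium constraints (LVQEPLEC)

We begin with a special problem in which only one function $\varphi$ varies. Fix $d\ge1$, and write
$$\lambda=(v,w)\in\Lambda=[0,1]^d\times[0,1],\qquad x=(t,a,b,c)\in X=[0,1]\times[0,d]\times[0,1]^d\times[0,d].$$
Primes denote the coordinates of a second point. Problem $(\mathrm A_\varphi)$ is (LVQEPLEC) with $m=n=2$, $K_1=K_2=X$ and
$$\begin{aligned}f(x,x',\lambda,p)&=\big(\varphi(x',\lambda,p)-\varphi(x,\lambda,p),\ t-t'\big),\\F_1(\mathbf x,\mathbf x')&=(t'+c')-(t+c)+aw'-a'w-2\langle v,b'\rangle+2\langle v',b\rangle,\\F_2(\mathbf x,\mathbf x')&=w-w'.\end{aligned}$$
The lower level minimizes $\varphi$ and then maximizes $t$. Each $F_i$ has the form $\langle M_i\mathbf x+q_i,\mathbf x'-\mathbf x\rangle$ with a skew-symmetric matrix $M_i$. The upper level is therefore a fixed affine monotone lexicographic variational inequality.

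The following lemma is a smooth form of Komiya's converse to the maximum theorem [16].

**Lemma 3.1** *Let $X$ and $B$ be compact boxes in Euclidean spaces, and let $Z:B\to2^X$ have a closed graph and nonempty convex values. There is a $C^\infty$ function $\varphi\ge0$, convex in $x$, such that $Z(z)=\{x\in X\mid\varphi(x,z)=0\}$ for all $z\in B$.*

*Proof* Let $x_0\in X\setminus Z(z_0)$. Choose an affine function $\ell$ that is positive at $x_0$ and negative on $Z(z_0)$. Since the graph is compact, $\ell$ is negative on $Z(z)$ for all $z\in B$ in some open ball $O$ around $z_0$. Countably many of the resulting sets $\{\ell_j>0\}\times O_j$ cover the complement of the graph.

Let $\theta$ be a smooth convex function that vanishes on $(-\infty,0]$ and is positive elsewhere. Let $\beta_j\ge0$ be smooth and positive exactly on $O_j$. Put
$$\varphi(x,z)=\sum_j\gamma_j\,\theta(\ell_j(x))\,\beta_j(z),$$
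where $\gamma_j>0$ is so small that the $j$th term has $C^j$ norm at most $2^{-j}$ on the ball of radius $j$. This function has the required properties. □

By Lemma 2.4, the solution graph of (LVQEPLEC) is coanalytic. We now show that every coanalytic set occurs, and that approximate solutions can be made exact. For $v\in[0,1]^d$, put
$$\iota(v)=\big((0,|v|^2,0,0),(v,0)\big)\in Y.$$

**Theorem 3.2** *For every coanalytic set $W\subseteq P\times[0,1]^d$ there is a continuous $\varphi$ such that the lower level of $(\mathrm A_\varphi)$ has exactly one solution for each $(\lambda,p)$, and*
$$\Gamma_p(\varepsilon)=\mathbf S_p=\iota(W_p)\qquad\text{for all }p\in P\text{ and }0\le\varepsilon<1/2.$$
*If $P$ is a cube, $\varphi$ can be chosen of class $C^\infty$ and convex in $x$.*

*Proof* *Step* I: We choose $\varphi$. By Lemma 2.3(i), the complement of $W$ is the projection of a $G_\delta$ set $H\subseteq P\times[0,1]^d\times[1/2,1]$. Let $u:P\times\Lambda\to[0,1]$ be usc with zero set $H\cup\{w=0\}$. The map
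$$Z(v,w,p)=[0,u(p,v,w)]\times\{(|v|^2,\ wv,\ w|v|^2)\}\subseteq X$$
has a closed graph and nonempty convex values. Let $\varphi$ be the distance to this graph or, if $P$ is a cube, the function given by Lemma 3.1.

*Step* II: We solve the lower level. The minimizers of $\varphi(\cdot,\lambda,p)$ form the set $Z(\lambda,p)$. Hence
$$G_p(\varepsilon)=\{(x,\lambda)\mid x\in Z(\lambda,p),\ t\ge u(p,\lambda)-\varepsilon\}.$$
For $\varepsilon=0$ there is exactly one $x$ for each $\lambda$, and it has $t=u(p,\lambda)$. In particular, $\iota(v)\in G_p$ for every $v$. If $x\in Z(\lambda,p)$ and $x'\in Z(\lambda',p)$, substitution gives
$$F_1(\mathbf x,\mathbf x')=t'-t+(w'-w)|v-v'|^2.\tag{3.1}$$

*Step* III: We solve the upper level. Let $\mathbf x\in\Gamma_p(\varepsilon)$, and choose $v'\ne v$. By (3.1),
$$0\le F_1(\mathbf x,\iota(v'))=-t-w|v-v'|^2.$$
Thus $t=w=0$, which means that $\mathbf x=\iota(v)$.

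It remains to decide which points $\iota(v)$ belong to $\Gamma_p(\varepsilon)$. For the point $\mathbf x'\in G_p$ lying over $(v',w')$, we have
$$F(\iota(v),\mathbf x')+\varepsilon e=\big(u(p,v',w')+w'|v-v'|^2,\ \varepsilon-w'\big).$$
This vector lies outside $C_l$ exactly when $w'>\varepsilon$, $v'=v$ and $u(p,v,w')=0$. For $0\le\varepsilon<1/2$, such a pair $(v',w')$ exists exactly when $(p,v)$ lies in the projection of $H$. Hence $\iota(v)\in\Gamma_p(\varepsilon)$ if and only if $(p,v)\in W$. □

When the upper level is scalar, well-posedness allows us to enlarge the feasible set to the compact set
$$\hat G_p=\bigcap_j\operatorname{cl}G_p(1/j).$$

**Lemma 3.3**

(i) *If $n=1$ and the family is uniquely well-posed, then $\sigma(p)$ is the unique $\mathbf x\in\hat G_p$ such that $F(\mathbf x,\mathbf y,p)\ge0$ for all $\mathbf y\in G_p$.*

(ii) *For closed $D\subseteq P\times Y$, the set $\{p\mid\hat G_p\cap D_p\ne\emptyset\}$ is analytic. It is $\Pi^0_3$ if $m=2$.*

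*Proof* (i) The point $\sigma(p)$ has the stated property. Let $\mathbf x$ have it too, and choose $\mathbf x_j\in G_p(1/j)$ converging to $\mathbf x$. Uniform continuity of $F$ shows that this is an approximating sequence. Hence $\mathbf x=\sigma(p)$.

(ii) We may assume that $D\ne\emptyset$. By compactness, $\hat G_p$ meets $D_p$ if and only if, for every $j$, some $\mathbf x\in G_p(1/j)$ satisfies $\operatorname{dist}((p,\mathbf x),D)\le1/j$. For each $j$ this condition on $p$ is analytic. If $m=2$, the equivalence remains true with $G_p^\circ(1/j)$ in place of $G_p(1/j)$, and each condition becomes $\sigma$-compact. □

**Theorem 3.4** *The stability class of* (LVQEPLEC) *is*

(i) *$\mathcal P$, if $m\ge2$ and $n\ge2$;*

(ii) *$\mathcal B_1$, $\mathcal B_3$ or $\mathcal B$, if $m=1$ and, respectively, $n=1$, $n=2$ or $n\ge3$;*

(iii) *$\mathcal B$ or $\mathcal D$, if $n=1$ and, respectively, $m=2$ or $m\ge3$.*

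*If $P$ is a cube, every $h\in\mathcal P$ is a coordinate of the solution map of a uniquely well-posed family $(\mathrm A_\varphi)$ with $d=2$, where $\varphi$ is of class $C^\infty$ and convex in $x$.*

*Proof* *Step* I: We prove (i) and the last assertion. The upper bound is Lemma 2.4(i). Let $h\in\mathcal P$. Its graph is $\Sigma^1_2$, since $v=h(p)$ holds exactly when every rational open interval containing $v$ contains $h(p)$. So the graph is the projection of a coanalytic subset of $P\times[0,1]^2$.

By Kondô's theorem, this subset contains a coanalytic set $W$ whose sections $W_p\subseteq[0,1]^2$ are singletons. The point of $W_p$ has first coordinate $h(p)$. Theorem 3.2 now gives a family in which $\Gamma_p(\varepsilon)$ is the singleton $\iota(W_p)$ for all $\varepsilon<1/2$. This family is uniquely well-posed and has $h$ as a coordinate of its solution.

*Step* II: We prove the upper bounds in (ii). Let $\mathcal K(Y)$ be the space of nonempty compact subsets of $Y$ with the Hausdorff metric. Since $G$ is closed, for open $V$ the set $\{p\mid G_p\subseteq V\}$ is open and the set $\{p\mid G_p\cap V\ne\emptyset\}$ is $F_\sigma$. Hence the map $\chi(p)=(p,G_p)$ into $Q=P\times\mathcal K(Y)$ is $\Sigma^0_2$-measurable. Consequently, preimages of $\Sigma^0_k$ sets under $\chi$ are $\Sigma^0_{k+1}$.

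Consider the family of (LQEP) on $Y$ with parameter $(p,D)\in Q$, bifunction $F$ and constraint maps $K_1=K_2=D$. At $\chi(p)$ its approximate solution sets are $\Gamma_p(\varepsilon)\cap G_p$. So it is uniquely well-posed there, with solution $\sigma(p)$. By Lemma 2.4(iii), $\sigma$ is $\Sigma^0_2$-measurable for $n=1$ and $\Sigma^0_4$-measurable for $n=2$. For every $n$, the graph of $\sigma$ is the preimage of a $G_\delta$ set under the Borel map $(p,\mathbf x)\mapsto(\chi(p),\mathbf x)$. Hence $\sigma$ is Borel.

*Step* III: We prove the upper bounds in (iii). By Lemma 3.3(i), Lemma 2.5 applies with $J_p=\hat G_p$ and $N=\{F<0\}$. The sets $\{p\mid G_p\cap V\ne\emptyset\}$ are analytic. The sets $\{p\mid\hat G_p\subseteq V\}$ are coanalytic by Lemma 3.3(ii). This gives the bound $\mathcal D$.

If $m=2$, the latter sets are Borel, so $\sigma^{-1}(U)$ is analytic for every open $U$. The closed set $Y\setminus U$ is a countable intersection of open sets, so its preimage is analytic as well. By Souslin's theorem, $\sigma$ is Borel.

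*Step* IV: We prove the lower bounds for $n=1$. For $m=1$ and $m\ge3$ they follow from Lemma 2.8(i) and (v), together with Lemma 2.6.

Let $m=2$ and $h\in\mathcal B$. Choose a $G_\delta$ set $H\subseteq P\times[0,1]\times[1/2,1]$ that projects onto the graph of $h$. Use (2.2) with $T=[0,1]^2\ni(v,w)$, $E=P\times T$, and a function $u$ with zero set $H\cup\{w=0\}$. Put
$$F(\mathbf x,\mathbf x')=-w-w'|v-v'|.\tag{3.2}$$
Every point of $G_p$ has $w'=0$ or $v'=h(p)$, so $(h(p),0,0)$ is a solution. Some point of $G_p$ has $v'=h(p)$ and $w'\ge1/2$. Testing with it shows that every $(v,w,0)$ satisfying $F\ge-\varepsilon$ on $G_p$ obeys
$$w+\tfrac12|v-h(p)|\le\varepsilon.\tag{3.3}$$
Thus the family is uniquely well-posed.

*Step* V: We prove the lower bounds for $m=1$ and $n\ge2$. In both cases we take a one-point $\Lambda$, $f=0$ and $K_2=X$.

Let $n=3$ and $h\in\mathcal B$. Take the scheme of Lemma 2.8(iv) for Borel sets governing $h$. Put $X=T\times[0,1]$, $K_1=E_p\times[0,1]$ and
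$$F=\big(\delta(p,\tau,s')-s,\ -s',\ 0\big).$$
Testing with $s'=0$ forces $s=0$. The remaining inequalities then hold exactly when $u(p,\tau)=0$. So $\Gamma_p(\varepsilon)=\{(\tau(p),0)\}$, and Lemma 2.6 applies.

Let $n=2$, and let $h\in\mathcal B_3$ be governed by $\Pi^0_3$ sets $A_i$. Write each $A_i$ as a countable intersection of countable unions of closed sets, and list all these closed sets as $D_1,D_2,\dots$. Define
$$\alpha(p)=(\mathbf 1_{D_k}(p))_k\in\{0,1\}^{\mathbb N}.$$
Then $A_i=\alpha^{-1}(B_i)$ for suitable $G_\delta$ sets $B_i\subseteq\{0,1\}^{\mathbb N}$. Apply Lemma 2.8(ii) to the sets $B_i$, over the parameter space $\{0,1\}^{\mathbb N}$.

With the resulting scheme, let $X=E\times[0,1]$, with points $(\omega,\tau,s)$. Let $K_1$ consist of the points with $\omega\le\alpha(p)$ coordinatewise. Its graph is closed because the $D_k$ are closed. Put
$$F=\Big(\sum_k2^{-k}(\omega_k-\omega'_k)+\delta(\omega,\tau,s')-s,\ -s'\Big).$$
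Testing with $(\alpha(p),\tau(\alpha(p)),0)$ forces $\omega=\alpha(p)$ and $s=0$. After that, $F_1\ge0$ on $G_p$, with equality exactly when $\omega'=\omega$ and $s'\le u(\omega,\tau)$. Therefore
$$\Gamma_p(\varepsilon)=\{\alpha(p)\}\times L_{\alpha(p)}(\varepsilon)\times\{0\}.$$
The family is uniquely well-posed, and its solution map detects every $A_i$. Lemma 2.6 completes the proof. □

For $P=[0,1]$, consider two weak stability properties of a solution map $\sigma$.

(S1) For every $\eta>0$ there is a closed set of measure greater than $1-\eta$ on which the restriction of $\sigma$ is continuous.

(S2) There is a dense $G_\delta$ set on which the restriction of $\sigma$ is continuous.

**Corollary 3.5** *Let $P=[0,1]$, and fix $m$ and $n$.*

(i) *If $m=1$ or $n=1$, every uniquely well-posed family of* (LVQEPLEC) *satisfies* (S1) *and* (S2).

(ii) *Let $m,n\ge2$. Every uniquely well-posed family satisfies* (S1) *if and only if all $\Delta^1_2$ subsets of $[0,1]$ are Lebesgue measurable. Every such family satisfies* (S2) *if and only if all these sets have the Baire property. If ZFC is consistent, each of these assertions is independent of ZFC.*

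*Part* (ii) *remains true if only the families $(\mathrm A_\varphi)$ with $\varphi$ of class $C^\infty$ and convex in $x$ are admitted.*

*Proof* Property (S1) is equivalent to Lebesgue measurability of $\sigma$, and (S2) to its measurability for the Baire property [15, Sections 8 and 17]. Part (i) follows from Steps II and III above and Lemma 2.3(v).

The equivalences in (ii), in both versions, follow from Lemma 2.4(i) and from Theorem 3.4 applied to indicators of $\Delta^1_2$ sets. Under the axiom of constructibility, some $\Delta^1_2$ set is not measurable and some lacks the Baire property (Gödel; see [17, Chapter 25]). Under Martin's axiom and the negation of the continuum hypothesis, all $\Sigma^1_2$ sets have both properties [18]. Each of these hypotheses is consistent with ZFC if ZFC is consistent. □

We next determine where a family can be well-posed.

**Theorem 3.6** *Let $m,n\ge2$. A subset of $P$ is the set of parameters at which some family of* (LVQEPLEC) *is well-posed if and only if it is a difference of two $\Sigma^1_2$ sets. The same holds for unique well-posedness. If $P$ is a cube, all these sets arise from families $(\mathrm A_\varphi)$ with $d=1$, where $\varphi$ is of class $C^\infty$ and convex in $x$.*

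*Proof* Given a family, let $A=\{p\mid\mathbf S_p\ne\emptyset\}$. Let $B$ be the set of $p$ for which some sequence $\mathbf x_j\in\Gamma_p(1/j)$ converges to a point outside $\mathbf S_p$. Both sets are $\Sigma^1_2$ by Lemma 2.4(i). Since $Y$ is compact, the family is well-posed exactly on $A\setminus B$. For unique well-posedness, add to $B$ the $\Sigma^1_2$ set of parameters with two distinct solutions.

Conversely, let $A$ and $B$ be $\Sigma^1_2$. By Lemma 2.3(i) and (iii), $A$ is the projection of a coanalytic set $W^0\subseteq P\times[3/4,1]$ with at most one point in each section. Also, $B$ is the projection of a coanalytic set $W^1\subseteq P\times[1/2,1]$. Apply Theorem 3.2 to
$$W=W^0\cup\bigcup_{j\ge1}\{(p,2^{-j}v)\mid(p,v)\in W^1\}.$$
If $p\in B$, a sequence of solutions converges to $\iota(0)\notin\mathbf S_p$, so the problem is not well-posed. If $p\notin A\cup B$, it has no solution. If $p\in A\setminus B$, then $\Gamma_p(\varepsilon)=\mathbf S_p$ is a singleton for $\varepsilon<1/2$. □

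**Remark 3.7** The map $p\mapsto\varphi(\cdot,\cdot,p)$ is continuous from $[0,1]$ into $C^\infty(X\times\Lambda)$, and $\Sigma^1_2\ne\Pi^1_2$ on $[0,1]$. Hence the smooth functions on $X\times\Lambda$, convex in $x$, for which $(\mathrm A_\varphi)$ is well-posed form a set that is neither $\Sigma^1_2$ nor $\Pi^1_2$. Taking $A=P$ shows that no $\Sigma^1_2$ condition describes this set even among solvable problems. In particular, no countable list of Borel, analytic or coanalytic conditions on the data is necessary and sufficient for well-posedness.

Two additional hypotheses restore (S1) and (S2) within ZFC. The second refers to the sequential problem studied in [7], which is defined by
$$S^0_p=G_p,\qquad S^i_p=\{\mathbf x\in S_p^{i-1}\mid F_i(\mathbf x,\mathbf y,p)\ge0,\ \forall\mathbf y\in S^{i-1}_p\}.$$

**Proposition 3.8** *A uniquely well-posed family over $P=[0,1]$ satisfies* (S1) *and* (S2) *in each of the following cases:*

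(i) *every $G_p$ is $\sigma$-compact;*

(ii) *$\mathbf S_p=S^n_p$ for every $p$.*

*Proof* (i) The set (2.1) with $\varepsilon=0$ has $\sigma$-compact sections over $(p,\mathbf x)$. By Lemma 2.3(iv), $\mathbf S$ is Borel, and so $\sigma$ is Borel.

(ii) Let $\mathcal A$ be either $\sigma$-algebra of Lemma 2.3(v). Put $\chi_0(p)=p$ and $\chi_{i+1}(p)=(\chi_i(p),\operatorname{cl}S^i_p)$. By continuity of $F$, the set $S^i_p$ is the section over $\chi_i(p)$ of the Borel set
$$\{(p,D_0,\dots,D_{i-1},\mathbf x)\mid\mathbf x\in G_p,\ F_k(\mathbf x,\cdot,p)\ge0\text{ on }D_{k-1}\text{ for }1\le k\le i\}$$
in $P\times\mathcal K(Y)^i\times Y$. If $\chi_i$ is $\mathcal A$-measurable, Lemma 2.3(v) gives $\{p\mid S^i_p\cap V\ne\emptyset\}\in\mathcal A$ for every open $V$. The sets $\{D\mid D\cap V\ne\emptyset\}$ generate the Borel sets of $\mathcal K(Y)$, so $\chi_{i+1}$ is $\mathcal A$-measurable. By induction, so are $\chi_{n+1}$ and $\sigma$. □

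Case (i) holds under the hypothesis of [8, 9] that the tie sets $\{y\in K_2\mid f_1=0\}$ are lsc. More precisely, if $m=2$ and, for each $p$, this hypothesis holds at every solution of the first lower-level criterion, then $G_p$ is closed; compare [9, Lemma 3.1]. Case (ii) holds whenever the upper level is a lexicographic minimization problem.

## 4 Optimization problems with lexicographic equilibrium constraints (OPLEC)

For (OPLEC) and (LQEP) with two criteria, well-posedness confines the solution map to a finite Baire class.

**Theorem 4.1** *For $m=1$, $m=2$ and $m\ge3$, respectively,*

(i) *the stability class of* (OPLEC) *is $\mathcal B_1$, $\mathcal B_3$ and $\mathcal D$;*

(ii) *the stability class of* (LQEP) *is $\mathcal B_0$, $\mathcal B_2$ and $\mathcal B$.*

*Proof* (i) The lower bounds follow from Lemma 2.8(i), (iii), (v) and Lemma 2.6. For $m=1$ and $m\ge3$, the upper bounds are the cases $n=1$ of Theorem 3.4.

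Let $m=2$. By Lemma 3.3(i), $\sigma(p)$ is the unique minimizer of $g(\cdot,p)$ on the compact set $\hat G_p$. Let $U$ be open. Then $\sigma(p)\in U$ if and only if, for some rational $r$,
$$\hat G_p\cap\{g(\cdot,p)\le r\}\ne\emptyset\qquad\text{and}\qquad\hat G_p\cap\big(\{g(\cdot,p)\le r\}\setminus U\big)=\emptyset.$$
By Lemma 3.3(ii), the first condition is $\Pi^0_3$ and the second is $\Sigma^0_3$. Hence $\sigma^{-1}(U)$ is $\Sigma^0_4$.

(ii) For $m\le2$ the upper bounds are Lemma 2.4(iii). For $m\ge3$, the graph $G$ of $\sigma$ is $G_\delta$, so $\sigma$ is Borel. A continuous $h$ is obtained from $X=K_2=[0,1]$, $K_1=\{h(p)\}$ and $f=0$. The other lower bounds follow from Lemma 2.8(ii), (iv) and Lemma 2.6. □

In the following examples, $P=[0,1]$.

**Example 4.2** (Generic continuity fails with two criteria) The indicator of the rationals belongs to $\mathcal B_2$. By Theorem 4.1(ii), some uniquely well-posed family of (LQEP) with two criteria has a solution map that is discontinuous at every parameter. Thus the restriction in (S2) cannot be omitted.

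**Example 4.3** (Unique solvability cannot replace well-posedness) Our constructions for $m=3$ have a zero third criterion, and deleting it does not change the exact solutions. So uniquely solvable families with two criteria produce all of $\mathcal B$ for (LQEP) and all of $\mathcal D$ for (OPLEC). Well-posedness reduces these classes to $\mathcal B_2$ and $\mathcal B_3$. For (LVQEPLEC) with $m=n=2$ there is no such reduction. By Lemma 2.4(i) and Theorem 3.4, uniquely solvable families and uniquely well-posed families both produce $\mathcal P$.

**Example 4.4** (The lower semicontinuity of $K_2$ is needed) In (2.2), take instead $K_2=T\times[0,u(p,\tau)]$ and the single criterion $f=-s'$. The graph of $K_2$ is closed, and the sets $G_p(\varepsilon)$ are unchanged. So without lower semicontinuity, uniquely well-posed scalar quasiequilibrium problems already produce all of $\mathcal B_2$.

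## 5 Bilevel equilibrium problems with a general ordering cone

We finally ask which features of $C_l$ and $e$ are responsible for these results. Let $C\subsetneq\mathbb R^n$ be a convex cone that contains the origin and is a $G_\delta$ set. Closed cones and semialgebraic cones are $G_\delta$. Fix any $e\in C$, and let $f$ and $F$ take values in $\mathbb R^n$. Problem $(\mathrm B_{C,e})$ and its stability class are defined as in Section 2, with every condition $\xi+\varepsilon e\ge_l0$ replaced by $\xi+\varepsilon e\in C$.

**Theorem 5.1** *The stability class of $(\mathrm B_{C,e})$ is*

(i) *$\mathcal B_1$, if $C$ is closed;*

(ii) *$\mathcal B$, if $C$ is not closed and $e+\operatorname{cl}C\subseteq C$;*

(iii) *$\mathcal P$, if $e+\operatorname{cl}C\not\subseteq C$.*

*For $P=[0,1]$, the solution map of every uniquely well-posed family is continuous at all points of a residual set if and only if $C$ is closed. Properties* (S1) *and* (S2) *always hold in cases* (i) *and* (ii). *In case* (iii), *the assertion that either one always holds is independent of ZFC, if ZFC is consistent.*

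*Proof* *Step* I: We prove the upper bounds. The proof of Lemma 2.4(i) uses only that the cone is $G_\delta$, and it gives a closed set $G$ whenever the cone is closed. This yields the bound in (iii).

In (i) and (ii) we have $\varepsilon e+\operatorname{cl}C\subseteq C$ for every $\varepsilon>0$. Let $J\subseteq P\times Y$ be the lower-level solution graph for the cone $\operatorname{cl}C$. It is closed, and $G_p\subseteq J_p\subseteq G_p(\varepsilon)$ for $\varepsilon>0$. Suppose that $\mathbf x\in J_p$ and $F(\mathbf x,\mathbf y,p)\in\operatorname{cl}C$ for all $\mathbf y\in G_p$. Then $\mathbf x\in\Gamma_p(\varepsilon)$ for every $\varepsilon>0$, so $\mathbf x=\sigma(p)$.

Thus Lemma 2.5 applies with $N=\{F\notin\operatorname{cl}C\}$. The sets $\{p\mid J_p\subseteq V\}$ are open. The sets $\{p\mid G_p\cap V\ne\emptyset\}$ are $F_\sigma$ in case (i) and analytic in case (ii). So $\sigma$ is $\Sigma^0_2$-measurable in case (i). In case (ii) it is Borel, as in Step III of Theorem 3.4.

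*Step* II: We prove the lower bounds in (i) and (ii). Since $C$ is convex and differs from $\mathbb R^n$, there is $z\notin\operatorname{cl}C$. Put $k=|e|/\operatorname{dist}(z,C)$ and $r^-=\max\{-r,0\}$. For real $r$ and $\varepsilon\ge0$,
$$r\ge0\ \Longrightarrow\ r^-z+\varepsilon e\in C\ \Longrightarrow\ r\ge-k\varepsilon.\tag{5.1}$$

In case (i), represent $h\in\mathcal B_1$ by the scalar family with $f=0$ obtained from Lemmas 2.8(i) and 2.6. Replace its upper-level function $F$ by $F^-z$. By (5.1), the solution and its unique well-posedness are preserved.

In case (ii), choose $z_0$ in the relative interior $\operatorname{ri}C$, and choose $z_1\in\operatorname{cl}C\setminus C$. Recall that $\operatorname{ri}C+\operatorname{cl}C\subseteq\operatorname{ri}C$. For $\delta,s'\ge0$, the vector $\delta z_0+s'z_1$ therefore lies in $C$ exactly when $\delta>0$ or $s'=0$.

Represent $h\in\mathcal B$ by the family (3.2). Replace its function $f$ by $\delta(p,\tau,s')z_0+s'z_1$, and replace $F$ by $F^-z$. The sets $G_p$ and $\mathbf S_p$ do not change. By (5.1), every $\varepsilon$-solution satisfies (3.3) with $k\varepsilon$ in place of $\varepsilon$. So the new family is uniquely well-posed.

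*Step* III: We prove the lower bound in (iii). Choose $z_0\in\operatorname{ri}C$, and choose $z_1\in\operatorname{cl}C$ with $z_1+e\notin C$. For $\xi\in\mathbb R^2$, put $\Psi(\xi)=\xi_1z_0+\xi_2^-z_1$. We claim that, for $\varepsilon\ge0$,
$$\xi\ge_l0\ \Longrightarrow\ \Psi(\xi)+\varepsilon e\in C\ \Longrightarrow\ (\xi_1,\xi_2+\varepsilon)\ge_l0.\tag{5.2}$$

For the first implication, the vector $\Psi(\xi)+\varepsilon e$ lies in $\operatorname{ri}C$ if $\xi_1>0$, and it equals $\varepsilon e$ if $\xi_1=0\le\xi_2$.

For the second, let $\Psi(\xi)+\varepsilon e\in C$. If $\xi_1<0$, adding $-\xi_1z_0$ gives $\xi_2^-z_1+\varepsilon e\in\operatorname{ri}C$. Adding suitable nonnegative multiples of $z_1$ and $e$ then puts a positive multiple of $z_1+e$ in $C$, a contradiction. If $\xi_1=0$ and $\xi_2^->\varepsilon$, adding $(\xi_2^--\varepsilon)e\in C$ gives the same contradiction. This proves (5.2).

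Represent $h\in\mathcal P$ by a uniquely well-posed family with $m=n=2$, and replace $f$ and $F$ by $\Psi\circ f$ and $\Psi\circ F$. By (5.2), the exact solution sets at both levels are unchanged, and the approximate solution sets do not grow. So the new family is uniquely well-posed and has the same solution map.

*Step* IV: We prove the remaining assertions. A $\Sigma^0_2$-measurable map into $Y$ is continuous at all points of a residual set [15, Section 24]. On the other hand, $\mathcal B$ and $\mathcal P$ contain the indicator of the rationals. The assertions about (S1) and (S2) follow as in Corollary 3.5. □

**Example 5.2** (The direction of relaxation) Let $C=C_l$ and $n\ge2$. If the first coordinate of $e\in C_l$ is zero, as in [8, 9], case (iii) applies. If it is positive, case (ii) applies. Relaxing the first criterion thus gives a notion of well-posedness that guarantees (S1) and (S2), although every Borel function still occurs as a coordinate of a solution.

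## 6 Conclusions

For continuous data on compact metric spaces, we have determined the stability that unique well-posedness implies for each of the three problems of [9] and for every number of criteria. With two criteria, it confines the solution maps of (LQEP) and (OPLEC) to Baire classes 2 and 3. For (LVQEPLEC) with two lexicographic levels, it gives the same class of solution maps as unique solvability, even for smooth, convex and monotone data. In that case ZFC, if consistent, neither proves nor refutes that the solution is always a measurable function of the parameter. A stability theory for this problem within ZFC therefore needs further hypotheses, such as those of Proposition 3.8, or the stronger form of well-posedness in Example 5.2.
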